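\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Pencils with the joint numerical range away from zero]{Operator pencils with the joint numerical range bounded away from zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_1,\dots,A_m$ be bounded operators on a real or complex Hilbert space. We show that if $0$ is not in the closure of their joint numerical range, then some linear combination of them is invertible. The operators need not commute, and it may happen that no combination is coercive.

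We also estimate the inverse, assuming that the range is at distance at least $1$ from the origin and that the coefficients form a unit vector. For $m=2$ some combination has an inverse of norm at most $1$, which is sharp. For $m\geq3$ there is a bound depending only on $m$ and $\max_j\|A_j\|$, but every such bound grows at least exponentially with $\max_j\|A_j\|$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H\neq\{0\}$ be a Hilbert space over $\FF\in\{\RR,\CC\}$, and let $\bA=(A_1,\dots,A_m)$ be a finite tuple of bounded operators on $H$. The associated \emph{linear pencil} is
$$A(\lambda)=\lambda_1A_1+\dots+\lambda_mA_m,\qquad \lambda\in\FF^m.$$
It is \emph{regular} if some $A(\lambda)$ has a bounded inverse, and \emph{singular} otherwise. Put
$$q(x)=(\langle A_1x,x\rangle,\dots,\langle A_mx,x\rangle),\qquad W(\bA)=\{q(x):\|x\|=1\}.$$
The set $W(\bA)$ is the \emph{joint numerical range}, and a nonzero $x$ with $q(x)=0$ is a \emph{common isotropic vector}. We write $\smin(T)=\|T^{-1}\|^{-1}$ if $T$ is invertible and $\smin(T)=0$ if it is not. With $|\cdot|$ the Euclidean norm, we will compare the numbers
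$$\delta(\bA)=\inf_{\|x\|=1}|q(x)|\qquad\text{and}\qquad s(\bA)=\max_{|\lambda|=1}\smin(A(\lambda)).$$
The first is the distance from $0$ to $W(\bA)$. The second is positive exactly when the pencil is regular.

An operator $T$ is \emph{coercive} on a subspace $M$ if $\re\langle Tx,x\rangle\geq c\|x\|^2$ for all $x\in M$ and some $c>0$. By the Lax--Milgram theorem \cite{LM}, an operator which is coercive on $H$ is invertible. By separation, some $A(\lambda)$ is coercive on $H$ if and only if $0$ is not in the closed \emph{convex hull} of $W(\bA)$.

However, $W(\bA)$ may surround the origin without containing it. This is the subject of the paper of Koval and Pagacz \cite{KP}. For two complex matrices they proved that $0\in\conv W(A,B)$ if and only if the numerical range of $\lambda A+B$, that is, the set of all roots of the polynomials $x^*(\lambda A+B)x$ with $x\neq0$, is $\CC$. They also exhibited such pairs with no common isotropic vector. For these pairs the numerical range of the pencil does not exclude a single point from its spectrum. This leads to the following question.

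\begin{quote}
\emph{Does a hole of $W(\bA)$ at the origin still force some $A(\lambda)$ to be invertible? If it does, does the radius of the hole control the inverse?}
\end{quote}

Some cases of the first part follow from earlier work.
\begin{itemize}
\item If two $N\times N$ matrices form a singular pencil, then the Kronecker form gives subspaces $L_1,L_2$ with $\dim L_1+\dim L_2>N$ and $A_jL_1\perp L_2$. Every nonzero vector of $L_1\cap L_2$ is then a common isotropic vector. For three matrices such subspaces need not exist. Singularity and isotropic vectors of pairs are related in \cite[Theorem 5.4]{MMW}. Singular pairs of matrices and of operators are studied in \cite{KP2}, and we claim no priority for the qualitative statement with $m=2$.
\item For commuting operators on a complex Hilbert space, a positive answer follows from Wrobel's theorem \cite{Wrobel} that $\overline{W(\bA)}$ contains the convex hull of the joint spectrum.
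\item Colliot-Th\'el\`ene and Levine \cite[Th\'eor\`eme 3]{CTL} proved that $m$ forms of the same degree in $N>m$ variables have a common zero-cycle of degree one if and only if their generic linear combination has one. They do not discuss pencils of matrices. But a kernel vector of $A(\lambda)$ over $\RR(\lambda)$ is a rational zero of the generic combination of the forms $x^TA_jx$, and a real variety with a zero-cycle of degree one has a real point. So their theorem gives a positive answer for real matrices of size $N>m$, and for complex ones after separating real and imaginary parts. This is the closest result known to us. It does not apply to operators, and it gives no estimate.
\end{itemize}

We answer both parts of the question. In Section \ref{main} we prove that
$$\delta(\bA)>0\quad\Longrightarrow\quad s(\bA)>0$$
for every finite tuple of bounded operators. Thus finitely many bounded forms which are only jointly coercive, in the sense that $\sum_j|a_j(x,x)|\geq c\|x\|^2$, always have a linear combination satisfying the conclusion of the Lax--Milgram theorem. In the language of \cite{Yang}, the projective spectrum of such a tuple is never the whole projective space. The main tool is a fixed point theorem for the kernels of an analytic family of singular matrices.

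In Section \ref{two} we show that $s(\bA)\geq\delta(\bA)$ for $m=2$, with equality after multiplication by a suitable unitary operator. In Section \ref{three} we show that for $m\geq 3$ no positive lower bound for $s(\bA)$ in terms of $\delta(\bA)$ alone exists. There is a bound in terms of $m$, $\delta(\bA)$ and the norms of the $A_j$, independent of the dimension, and it is necessarily exponentially small. Our proof of its existence is not effective. Section \ref{poly} concerns matrix polynomials of higher degree.

\section{Linear pencils with $0\notin\overline{W(\bA)}$}\label{main}

We start with an example which suggests that the proof should involve parity.

\begin{example}\label{skew}
Let $N\geq3$ be odd, let $J_1,\dots,J_m$ be a basis of the real skew-symmetric $N\times N$ matrices, and let $S\in\RR^{N\times N}$. The real pencil with coefficients $A_j=S^TJ_j$ is singular, and its common isotropic vectors are the real eigenvectors of $S$.
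\end{example}

\begin{proof}
Skew-symmetric matrices of odd size are singular. The numbers $x^TA_jx=(Sx)^TJ_jx$ all vanish if and only if $Sx$ is a multiple of $x$.
\end{proof}

The kernels of a family of singular matrices do not vary continuously, and we will resolve their discontinuities by blowing up. We use Hironaka's principalization theorem \cite{Hironaka} in the following form (see \cite[Theorem 1.10]{BM}). Let $g_1,\dots,g_k$ be real analytic functions on a connected open set $U\subset\RR^m$, not all identically zero, and let $V$ be an open set with compact closure in $U$. Then there are an $m$-dimensional real analytic manifold $X$ and a proper analytic map $\pi:X\to V$ such that:
\begin{itemize}
\item[(P1)] for some closed nowhere dense set $Z\subset V$, the set $X\setminus\pi^{-1}(Z)$ is dense in $X$, and $\pi$ maps it diffeomorphically onto $V\setminus Z$;
\item[(P2)] near each point of $X$, the ideal generated by $g_1\circ\pi,\dots,g_k\circ\pi$ is generated by one analytic function.
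\end{itemize}

Below, $\PP^{k-1}$ is the real projective space, and $[\xi]$ is the line spanned by $\xi\neq0$.

\begin{theorem}\label{fixed}
Let $U\subset\RR^m$ be open and connected, and let $F:U\to\RR^{k\times k}$ be real analytic with $\det F\equiv0$. Let $D\subset U$ be a nonempty compact convex set, and let $f:U\times\PP^{k-1}\to D$ be continuous. Then there are $\lambda\in D$ and $\xi\neq0$ such that
$$F(\lambda)\xi=0\qquad\text{and}\qquad f(\lambda,[\xi])=\lambda .$$
\end{theorem}

\begin{proof}
\textbf{Step 1: an analytic kernel vector.} We find an analytic $g:U\to\RR^k$ with $g\not\equiv0$ and $Fg\equiv0$. Let $r<k$ be the maximal rank of $F$. If $r=0$, take a constant $g$. Otherwise choose an $r\times r$ submatrix whose determinant is not identically zero, and adjoin one more column to it. Let $g$ consist of the signed maximal minors of this $r\times(r+1)$ matrix, placed in the positions of its columns, and of zeros elsewhere. Up to sign, each coordinate of $Fg$ is either a determinant with a repeated row or a minor of $F$ of order $r+1$. Hence $Fg\equiv0$.

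\textbf{Step 2: a continuous kernel line.} Let $V$ be a convex open neighbourhood of $D$ with compact closure in $U$. Take $\pi:X\to V$ and $Z$ as above, for the coordinates of $g$. The zero set of $g$ is nowhere dense in $V$, so by (P1) the zero set of $g\circ\pi$ is nowhere dense in $X$. By (P2), near each point of $X$ we can write
$$g\circ\pi=hu,\qquad h=\sum_i b_i\,(g_i\circ\pi),$$
with analytic functions $h,b_i$ and an analytic vector $u$. Since $h\neq0$ on a dense set, we get $\sum_ib_iu_i=1$ and $(F\circ\pi)u=0$. In particular $u$ has no zeros. The local maps $[u]$ coincide with $[g\circ\pi]$ on a dense set. Therefore they glue to a continuous map $\gamma:X\to\PP^{k-1}$ such that
$$\gamma(p)\subset\ker F(\pi(p))\qquad\text{for all }p\in X.$$

\textbf{Step 3: degree modulo $2$.} Fix $a\in V\setminus Z$ and define $\Phi:[0,1]\times X\to\RR^m$ by
$$\Phi(t,p)=\pi(p)-(1-t)a-tf(\pi(p),\gamma(p)).$$
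If $\Phi(t,p)=0$, then $\pi(p)$ lies in the compact set $\conv(D\cup\{a\})\subset V$. As $\pi$ is proper, the zero set of $\Phi$ is compact. By (P1), the map $\Phi(0,\cdot)=\pi-a$ has exactly one zero, and it is a regular one.

By homotopy invariance of the degree modulo $2$, the map $\Phi(1,\cdot)$ has a zero $p$. Indeed, otherwise we could perturb $\Phi$ slightly near its zero set, keeping it fixed for $t=0$, so that it becomes smooth there and transverse to $0$. The new zero set would be a compact one-dimensional manifold with exactly one boundary point, which is impossible. Now take $\lambda=\pi(p)$ and $[\xi]=\gamma(p)$.
\end{proof}

\begin{remark}
For $F=0$ and $k=1$ this is Brouwer's theorem. Analyticity cannot be replaced by smoothness. On $\RR^2$ take $F(0)=0$ and
$$F(\lambda)=e^{-1/|\lambda|^2}\begin{bmatrix}\lambda_1-|\lambda|&\lambda_2\\ \lambda_2&-\lambda_1-|\lambda|\end{bmatrix},\qquad f([\xi])=-(\xi_1^2-\xi_2^2,\,2\xi_1\xi_2)\quad(|\xi|=1).$$
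Then $\det F\equiv0$, but $\xi^TF(f([\xi]))\xi=-2/e$ for every unit vector $\xi$.
\end{remark}

To apply Theorem \ref{fixed} to operators, we need a region of parameters in which the pencil reduces to a matrix. Let $\mathcal M$ be the family of closed subspaces of $H$ of finite codimension. Put
$$C_M=\{\lambda\in\FF^m: A(\lambda)\text{ is coercive on }M\},\qquad C=\bigcup_{M\in\mathcal M}C_M .$$
Each $C_M$ is open and convex, and $C_M\cup C_{M'}\subset C_{M\cap M'}$. Hence $C$ is open and convex, and each finite subset of $C$ lies in a single $C_M$. If $\dim H<\infty$, then $C=C_{\{0\}}=\FF^m$.

The next lemma rests on two facts due to Li and Poon \cite{LP}: the joint essential numerical range is convex, and its points are star centres of $\overline{W(\bA)}$. We repeat the short argument, since we need it over $\RR$.

\begin{lemma}\label{star}
Let $\FF=\RR$ and $0\notin\overline{W(\bA)}$. For every $w\in\overline{W(\bA)}$ there is $\lambda\in C$ with $\lambda\cdot w>0$.
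\end{lemma}

\begin{proof}
If $\dim H<\infty$, take $\lambda=w$. So let $\dim H=\infty$. For $M\in\mathcal M$ let $K_M$ be the closure of $\{q(x):x\in M,\ \|x\|=1\}$. These sets are nonempty and compact, and $K_{M\cap M'}\subset K_M\cap K_{M'}$. Thus $E=\bigcap_MK_M$ is nonempty and compact. We claim that
\begin{equation}\label{segment}
tz+(1-t)e\in K_M\qquad\text{for all } z\in K_M,\ e\in E,\ t\in[0,1].
\end{equation}
It is enough to treat $z=q(x)$ with a unit vector $x\in M$. The vectors of $M$ orthogonal to $x$ and to all $A_jx$, $A_j^*x$ form a member of $\mathcal M$. Hence there are unit vectors $y_n$ among them with $q(y_n)\to e$. The vectors $\sqrt t\,x+\sqrt{1-t}\,y_n\in M$ have norm $1$, and $q$ takes the values $tq(x)+(1-t)q(y_n)$ on them. This proves \eqref{segment}.

By \eqref{segment}, the set $E$ is convex, and the compact convex set $\conv(E\cup\{w\})$ is contained in $K_H=\overline{W(\bA)}$. So it does not contain $0$, and there is $\lambda\in\RR^m$ with $\lambda\cdot z>0$ for all $z\in E\cup\{w\}$. The compact sets $K_M\cap\{z:\lambda\cdot z\leq0\}$ form a directed family with empty intersection, so one of them is empty. Since $\langle A(\lambda)x,x\rangle=\lambda\cdot q(x)$, this means that $\lambda\in C_M$ for some $M$.
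\end{proof}

We can now prove the main result. The way in which the fixed point is used comes from the proofs of existence of market equilibria (see \cite{Gale}). The identity $\lambda\cdot q(x)=0$ for $x\in\ker A(\lambda)$ plays the role of Walras' law.

\begin{theorem}\label{regular}
Let $A_1,\dots,A_m$ be bounded operators on a real or complex Hilbert space. If $0\notin\overline{W(\bA)}$, then the pencil $A(\lambda)$ is regular. More precisely, the open set $C$ is nonempty, and $A(\lambda)$ is invertible for almost every $\lambda\in C$.
\end{theorem}

\begin{proof}
\textbf{Case $\FF=\RR$.} Put $K=\overline{W(\bA)}$. By Lemma \ref{star} and compactness, there are $\lambda^1,\dots,\lambda^p\in C$ such that $\max_i\lambda^i\cdot w>0$ for all $w\in K$. In particular $C\neq\emptyset$. Let $D=\conv\{\lambda^1,\dots,\lambda^p\}$ and $t_+=\max\{t,0\}$. The map
$$\rho:K\to D,\qquad \rho(w)=\frac{\sum_i(\lambda^i\cdot w)_+\,\lambda^i}{\sum_i(\lambda^i\cdot w)_+},$$
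is continuous and satisfies
\begin{equation}\label{positive}
\rho(w)\cdot w>0\qquad\text{for all }w\in K.
\end{equation}

Let $\mu\in C$ be arbitrary, and choose $M\in\mathcal M$ with $\mu,\lambda^1,\dots,\lambda^p\in C_M$. Then $D\subset C_M$. We will show that $A(\lambda)$ is invertible for almost every $\lambda\in C_M$. This suffices, because $C_M$ is a neighbourhood of $\mu$.

If $M=H$, this is the Lax--Milgram theorem. Otherwise identify $M^\perp$ with $\RR^k$, $k\geq1$, and write
$$A(\lambda)=\begin{bmatrix}T_{11}(\lambda)&T_{12}(\lambda)\\ T_{21}(\lambda)&T_{22}(\lambda)\end{bmatrix}\qquad\text{on }M^\perp\oplus M.$$
For $\lambda\in C_M$ the block $T_{22}(\lambda)$ is coercive, hence invertible, and its inverse is analytic in $\lambda$. For $\lambda\in C_M$ and $\xi\in\RR^k$ put
$$F(\lambda)=T_{11}(\lambda)-T_{12}(\lambda)T_{22}(\lambda)^{-1}T_{21}(\lambda),\qquad
x(\lambda,\xi)=\big(\xi,\,-T_{22}(\lambda)^{-1}T_{21}(\lambda)\xi\big).$$
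Then $A(\lambda)x(\lambda,\xi)=(F(\lambda)\xi,0)$, and $A(\lambda)$ is invertible if and only if the Schur complement $F(\lambda)$ is.

Suppose that $\det F\equiv0$ on $C_M$. The vector $x(\lambda,\xi)$ is linear in $\xi$ and nonzero for $\xi\neq0$. Hence
$$f(\lambda,[\xi])=\rho\left(\frac{q(x(\lambda,\xi))}{\|x(\lambda,\xi)\|^2}\right)$$
defines a continuous map $C_M\times\PP^{k-1}\to D$. Take $\lambda$ and $\xi$ from Theorem \ref{fixed}, and put $x=x(\lambda,\xi)$, $w=q(x)/\|x\|^2\in K$. Then $A(\lambda)x=0$ and $\lambda=\rho(w)$, so
$$0=\frac{\langle A(\lambda)x,x\rangle}{\|x\|^2}=\lambda\cdot w=\rho(w)\cdot w .$$
This contradicts \eqref{positive}. Thus $\det F$ is a nonzero analytic function on the connected set $C_M$, and its zero set has measure zero.

\textbf{Case $\FF=\CC$.} Regard $H$ as a real Hilbert space with the inner product $\re\langle\cdot,\cdot\rangle$, and consider the $2m$ operators $A_j$, $iA_j$. Their real linear combinations are the operators $A(\lambda)$, $\lambda\in\CC^m$. Since $\re\langle iA_jx,x\rangle=-\operatorname{Im}\langle A_jx,x\rangle$, the number $\delta(\bA)$ is unchanged. So is the set $C$, because a closed real subspace $M$ of finite codimension contains the complex subspace $M\cap iM$, which also has finite codimension. The real case applies.
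\end{proof}

\begin{remark}
The closure is needed, as a single injective compact positive operator on $\ell^2$ shows. The number of operators must be finite. The matrix units $E_{ij}$ on $\ell^2$ satisfy $\sum_{i,j}|\langle E_{ij}x,x\rangle|^2=\|x\|^4$, but all their combinations with square summable coefficients are compact.
\end{remark}

Write $U\bA=(UA_1,\dots,UA_m)$. Over $\RR$ the word unitary means orthogonal. The two conditions on the origin which are distinguished in \cite{KP} become equivalent when they are imposed on all tuples $U\bA$.

\begin{corollary}\label{equiv}
For a finite tuple $\bA$ of bounded operators the following are equivalent:
\begin{itemize}
\item[(a)] the pencil $A(\lambda)$ is singular;
\item[(b)] $0\in\overline{W(U\bA)}$ for every unitary $U$;
\item[(c)] $0\in\overline{\conv W(U\bA)}$ for every unitary $U$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{regular} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. If some $A(\lambda)$ is invertible, the polar decomposition gives a unitary $U$ with $UA(\lambda)=|A(\lambda)|$. This operator is coercive, so (c) fails.
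\end{proof}

\begin{corollary}
Let $A_1,\dots,A_m\in\FF^{N\times N}$ and $r=\max_\lambda\operatorname{rank}A(\lambda)$. Every subspace of dimension larger than $r$ contains a common isotropic vector.
\end{corollary}

\begin{proof}
The compression of the pencil to such a subspace is singular, and its joint numerical range is closed.
\end{proof}

Applying Theorem \ref{regular} to the operators $A_j-\mu_jI$, we obtain a version of the inclusion $\sigma(T)\subset\overline{W(T)}$ for noncommuting tuples.

\begin{corollary}\label{spectral}
Let $\FF=\CC$ and $\mu\in\CC^m$. If $\sum_j\lambda_j\mu_j\in\sigma(A(\lambda))$ for every $\lambda\in\CC^m$, then $\mu\in\overline{W(\bA)}$.
\end{corollary}

In contrast with Wrobel's theorem, one cannot pass to the convex hull of such points. For the pair
\begin{equation}\label{KPpair}
A=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&-1\end{bmatrix}
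\end{equation}
of \cite[Example 2.1]{KP}, the points $\mu=(0,\pm1)$ satisfy the hypothesis, while $0\notin W(A,B)$.

\section{Linear pencils with two coefficients}\label{two}

For two complex matrices, $s(A,B)$ appears in \cite{BHM} as a lower bound for the distance to singular pencils. For two Hermitian matrices, $\delta(A,B)$ is the Crawford number, and the inequality below follows from the convexity of $W(A,B)$. We show that it holds without any convexity.

\begin{theorem}\label{pair}
For any two bounded operators $A,B$ on a real or complex Hilbert space,
$$s(A,B)\geq\delta(A,B).$$
That is, if $\delta(A,B)>0$, then there are $\alpha,\beta\in\FF$ with $|\alpha|^2+|\beta|^2=1$ such that $\alpha A+\beta B$ is invertible and $\|(\alpha A+\beta B)^{-1}\|\leq1/\delta(A,B)$.
\end{theorem}

\begin{proof}
Put $\delta=\delta(A,B)$, $s=s(A,B)$ and $T(\lambda)=\lambda_1A+\lambda_2B$. We may assume that $\delta>0$.

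\textbf{Case $\dim H<\infty$.} Suppose that $s<\delta$. Let $d=\dim_\RR\FF$. For $|\lambda|=1$ the matrix $G([\lambda])=T(\lambda)^*T(\lambda)$ depends only on the point $[\lambda]$ of the projective line over $\FF$, which is a manifold of dimension $d$.

By the theorem of von Neumann and Wigner \cite{vNW}, the self-adjoint matrices with a multiple eigenvalue form a finite union $\Sigma$ of submanifolds of codimension at least $d+1$ in the space of all self-adjoint matrices. Hence the set of differences $S-G([\lambda])$, $S\in\Sigma$, has measure zero. Choose a self-adjoint $\Delta$ outside this set with $2\|\Delta\|<\delta^2-s^2$. Then all the matrices $G([\lambda])+\Delta$ have simple spectrum.

Let $x$ be a unit eigenvector for the smallest eigenvalue of $G([\lambda])+\Delta$. This eigenvalue is at most $s^2+\|\Delta\|$, so
\begin{equation}\label{small}
\|T(\lambda)x\|^2\leq s^2+2\|\Delta\|<\delta^2 .
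\end{equation}
The line spanned by $x$ depends continuously on $[\lambda]$, and so do $a=\langle Ax,x\rangle$ and $b=\langle Bx,x\rangle$. Therefore $\lambda\mapsto\overline{\lambda_2}\,a-\overline{\lambda_1}\,b$ is a continuous odd map from the sphere $S^{2d-1}\subset\FF^2$ to $\FF=\RR^d$. Since $2d-1\geq d$, it has a zero by the Borsuk--Ulam theorem. At this zero,
$$\delta^2\leq|a|^2+|b|^2=|\lambda_1a+\lambda_2b|^2+|\overline{\lambda_2}\,a-\overline{\lambda_1}\,b|^2=|\langle T(\lambda)x,x\rangle|^2,$$
which contradicts \eqref{small}.

\textbf{Case $\dim H=\infty$.} Let $L\neq\{0\}$ be a finite-dimensional subspace, with orthogonal projection $P_L$. The joint numerical range of the compressions of $A,B$ to $L$ is contained in $W(A,B)$. By the first case there is a unit vector $\lambda_L$ with $\smin(P_LT(\lambda_L)|_L)\geq\delta$. A matrix and its adjoint have the same singular values, so
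$$\|T(\lambda_L)x\|\geq\delta\|x\|\quad\text{and}\quad\|T(\lambda_L)^*x\|\geq\delta\|x\|\qquad\text{for }x\in L.$$
Order the subspaces $L$ by inclusion, and let $\lambda$ be a cluster point of the net $(\lambda_L)$. Every $x\in H$ eventually belongs to $L$. Hence both inequalities hold for $T(\lambda)$ and all $x\in H$, which means that $\smin(T(\lambda))\geq\delta$.
\end{proof}

For the pair \eqref{KPpair} we have $|q(x)|=1$ for every unit vector $x$, and $s(A,B)=1$, since $|\det(\alpha A+\beta B)|=|\beta|^2$. So equality can hold even when the numerical range of the pencil is $\CC$. In fact, every pair can be brought to equality.

\begin{corollary}
For any two bounded operators,
$$s(A,B)=\max\{\delta(UA,UB):U\text{ unitary}\}.$$
\end{corollary}

\begin{proof}
By Theorem \ref{pair}, $\delta(UA,UB)\leq s(UA,UB)=s(A,B)$. If $s(A,B)>0$, let it be attained at $T=\alpha A+\beta B$, and choose a unitary $U$ with $UT=|T|$. By the Cauchy--Schwarz inequality in $\FF^2$,
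$$\delta(UA,UB)\geq\inf_{\|x\|=1}\langle|T|x,x\rangle=s(A,B).\qedhere$$
\end{proof}

\section{Linear pencils with three or more coefficients}\label{three}

Theorem \ref{pair} does not extend to three coefficients, whatever constant is inserted.

\begin{example}\label{volterra}
Let $n\geq2$ and $t>0$. Let $T$ be the $n\times n$ matrix with ones below the diagonal and zeros elsewhere, and let $e=(1,\dots,1)^T$. Put
$$A_1=\begin{bmatrix}I-2tT&0\\0&I\end{bmatrix},\qquad
A_2=\begin{bmatrix}I&0\\0&I-2tT\end{bmatrix},\qquad
A_3=\begin{bmatrix}0&\sqrt2\,t\,ee^*\\0&0\end{bmatrix}.$$
Over both $\RR$ and $\CC$ we have
$$\delta(\bA)\geq1\qquad\text{and}\qquad s(\bA)\leq\frac{\sqrt{2n}}{(1+t)^{n-1}} .$$
\end{example}

\begin{proof}
Let $x=(u,v)$ be a unit vector, and put $a=\min\{1,t|e^*u|^2\}$, $b=\min\{1,t|e^*v|^2\}$. Since $T+T^*=ee^*-I$, we have
$$\re\langle A_1x,x\rangle=1-t|e^*u|^2+t\|u\|^2\geq1-t|e^*u|^2 .$$
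Hence $|\langle A_1x,x\rangle|\geq1-a$, and likewise $|\langle A_2x,x\rangle|\geq1-b$. Moreover, $|\langle A_3x,x\rangle|^2=2t^2|e^*u|^2|e^*v|^2\geq2ab$. Thus
$$|q(x)|^2\geq(1-a)^2+(1-b)^2+2ab=1+(1-a-b)^2\geq1 .$$

Now let $|\lambda|=1$ and $\nu=\lambda_1+\lambda_2$, so that $|\nu|\leq\sqrt2$. The matrix $A(\lambda)$ is block triangular, with diagonal blocks $\nu I-2t\lambda_iT$, $i=1,2$. If $\nu=0$, it is not invertible. Otherwise the numbers $2t\lambda_i/\nu$ add up to $2t$, so one of them, say $z$, has $\re z\geq t$. The vector
$$y=\big(1,\,1+z,\,\dots,\,(1+z)^{n-1}\big)^T$$
satisfies $(I-zT)y=e$ and $\|y\|\geq(1+t)^{n-1}$. Since $\nu^{-1}(I-zT)^{-1}$ is a diagonal block of $A(\lambda)^{-1}$, we get
$$\|A(\lambda)^{-1}\|\geq\frac{\|y\|}{|\nu|\,\|e\|}\geq\frac{(1+t)^{n-1}}{\sqrt{2n}} .\qedhere$$
\end{proof}

For $n=2$ and $t\to\infty$ we obtain triples of $4\times4$ matrices with $\delta(\bA)\geq1$ and $s(\bA)\to0$. So the norms of the coefficients have to enter the estimate. For $\kappa\geq1$ define
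$$\Gamma_m(\kappa)=\sup\Big\{\frac1{s(\bA)}:\ \delta(\bA)\geq1,\ \|A_1\|,\dots,\|A_m\|\leq\kappa\Big\},$$
where the supremum is taken over $m$-tuples on all Hilbert spaces over $\FF$. By homogeneity, every tuple with $\delta=\delta(\bA)>0$ and $\|A_j\|\leq\kappa\delta$ satisfies $s(\bA)\geq\delta/\Gamma_m(\kappa)$.

\begin{theorem}\label{uniform}
Over both $\RR$ and $\CC$ the following hold.
\begin{itemize}
\item[(a)] $\Gamma_m(\kappa)<\infty$ for all $m\geq 1$ and $\kappa\geq1$.
\item[(b)] $\Gamma_2(\kappa)=1$ for all $\kappa\geq1$.
\item[(c)] $\Gamma_m(\kappa)\geq 2^{\kappa/2}/(4\sqrt\kappa)$ for all $m\geq3$ and $\kappa\geq4$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that there are $m$-tuples $\bA^{(n)}$ on spaces $H_n$ with $\delta(\bA^{(n)})\geq1$, $\|A_j^{(n)}\|\leq\kappa$ and $s(\bA^{(n)})\to0$. Fix a free ultrafilter $\omega$ on $\mathbb N$, and let $H$ be the Hilbert space ultraproduct of the $H_n$. Its vectors are the classes of bounded sequences $(x_n)$, with the inner product $\lim_\omega\langle x_n,y_n\rangle$. The formula $A_j(x_n)=(A_j^{(n)}x_n)$ defines bounded operators on $H$, whose adjoints also act termwise. For $x=(x_n)$ we have
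$$|q(x)|=\lim_\omega\Big(\sum_j|\langle A_j^{(n)}x_n,x_n\rangle|^2\Big)^{1/2}\geq\|x\|^2 .$$
By Theorem \ref{regular}, $A(\lambda)$ is invertible for some unit vector $\lambda$.

On the other hand, $\smin(A^{(n)}(\lambda))\to0$, and every operator $S$ satisfies
$$\smin(S)=\inf_{\|x\|=1}\min\{\|Sx\|,\|S^*x\|\}.$$
So there are unit vectors $x_n$ with $\min\{\|A^{(n)}(\lambda)x_n\|,\|A^{(n)}(\lambda)^*x_n\|\}\to0$. The unit vector $(x_n)\in H$ then lies in the kernel of $A(\lambda)$ or of $A(\lambda)^*$, a contradiction.

(b) Theorem \ref{pair} gives $\Gamma_2(\kappa)\leq1$, and the pair $(I,0)$ gives equality.

(c) Take Example \ref{volterra} with $t=1$ and $n=\lfloor\kappa/2\rfloor$. If $m>3$, append zero matrices, which changes neither $\delta$ nor $s$. The matrix $T$ is a sum of $n-1$ powers of the shift, so $\|A_1\|,\|A_2\|\leq2n-1$, and $\|A_3\|=\sqrt2\,n$. All these norms are at most $\kappa$. Hence
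$$\Gamma_m(\kappa)\geq\frac{2^{n-1}}{\sqrt{2n}}\geq\frac{2^{\kappa/2-2}}{\sqrt\kappa}.\qedhere$$
\end{proof}

\begin{remark}
Part (a) has content for matrices too. Compactness gives a bound for each fixed size $N$, but the independence of $N$ comes from the infinite-dimensional case of Theorem \ref{regular}. The argument yields no explicit value, and we do not know whether $\log\Gamma_m(\kappa)$ grows at most polynomially in $\kappa$ for fixed $m\geq3$.
\end{remark}

\section{Matrix polynomials}\label{poly}

The linearity of the pencil is essential in Theorem \ref{regular}.

\begin{example}
The matrix polynomial
$$P(\lambda)=\lambda^2\begin{bmatrix}0&0\\0&1\end{bmatrix}+\lambda\begin{bmatrix}0&1\\1&0\end{bmatrix}+\begin{bmatrix}1&0\\0&0\end{bmatrix}$$
satisfies $\det P\equiv0$, but its coefficients have no common isotropic vector.
\end{example}

\begin{proof}
The vector $(\lambda,-1)^T$ lies in the kernel of $P(\lambda)$. The two outer coefficients add up to $I$.
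\end{proof}

What remains true in every degree is the following test for regularity.

\begin{proposition}
Let $P$ be a complex $N\times N$ matrix polynomial in $m$ variables. Suppose that there is a continuous map $f$ from the unit sphere of $\CC^N$ to $\CC^m$ such that $f(-x)=f(x)$ and
$$x^*P(f(x))x\neq0\qquad\text{for all unit vectors }x.$$
Then $\det P\not\equiv0$.
\end{proposition}

\begin{proof}
Suppose that $\det P\equiv0$. Regard $P$ as an analytic family of singular real $2N\times2N$ matrices on $\RR^{2m}$, and let $D$ be a closed ball containing the range of $f$. Theorem \ref{fixed} gives a unit vector $x$ with $P(f(x))x=0$, a contradiction.
\end{proof}

For $m=1$ and constant $f$ this is the familiar fact that a matrix polynomial whose numerical range is not $\CC$ is regular. For $P(\lambda)=A(\lambda)$ and $f(x)=\overline{q(x)}$ we have $x^*P(f(x))x=|q(x)|^2$, and we recover the regularity statement of Theorem \ref{regular} for complex matrices.

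\end{document}
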